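# Optimal reachability intervals in bounded-parameter Markov decision processes: convergence, memory and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Bounded-parameter Markov Decision Process (BMDP), each policy determines an interval of probabilities of reaching a target. Wu and Koutsoukos stated that interval value iteration converges to the optimistic optimal interval in polynomially many steps. We show that the iteration can converge to a wrong interval, and that the stated problem is NP-hard once a single transition may have either zero or positive probability. We then show that one bit of memory suffices for optimality among all policies, and give an iteration that converges to this optimum from every starting point. The optimum is exactly computable in polynomial time if each state–action pair has at most logarithmically many such transitions. Finally, for every monotone preference on intervals, we determine whether finding a best stationary policy is polynomial or NP-hard.

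*Keywords:* Reachability analysis; Interval value iteration; Markov decision processes; Computational complexity

## 1. Introduction

When the transition probabilities of a system are known only up to intervals, so is the probability that a controller achieves its goal. The BMDPs of Givan, Leach and Dean [1] model this situation. Under the *optimistic* order, one maximizes the upper bound of the interval and uses the lower bound to break ties. Wu and Koutsoukos [2] studied this order for undiscounted non-negative rewards, which include reachability. Their Theorems 4 and 6 state that interval value iteration converges to the optimal interval, in polynomially many steps.

This note corrects and extends those statements. Convergence holds for the upper bound but fails for the lower bound. Moreover, there are three natural lower bounds,

$$W\le \underline V_{\rm opt}\le H .$$

The middle one is the objective of [2]. The first results from requiring a stationary policy to maximize the upper bound at all states at once. The last results from allowing all policies. We prove that $W$ and $H$ satisfy optimality equations and can be computed by value iteration, while $\underline V_{\rm opt}$ is NP-hard even to approximate. In models with bounded branching, one can therefore find in polynomial time a one-bit policy at least as good as every stationary policy, although finding the best stationary policy is NP-hard.

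Section 2 fixes the notation, and Section 3 gives the optimality equations. Section 4 contains the counterexamples and the convergent iteration. Section 5 gives the complexity results, including the classification of all monotone preferences.

Each bound taken alone is well understood. The cooperative problem is polynomial [3], and Haddad and Monmege [4] analyze value iteration for interval models. OpenAI [5] recently gave a polynomial algorithm for fixed points of maximum-norm contractions, and with it for turn-based stochastic games. Suilen and Pérez [6] used it to solve discounted robust MDPs with independent polytopic rows exactly. Asadi et al. [7] extended the method to approximate concurrent games. These results optimize a single value. We use the algorithm of [5] as a subroutine, with rounding as in [6], and claim no novelty for that step.

Several works combine objectives. Scheftelowitsch et al. [8] treat the worst, best and average values of an uncertain MDP as a multi-objective problem. Abate et al. [9] break ties among robust policies by their performance in favorable models. Chatterjee et al. [10] solve lexicographic stochastic games by restricting to locally optimal actions, an idea that we also use. In their setting one adversary faces all the objectives, whereas our two bounds are realized by different transition probabilities. Our iteration uses Halpern's anchoring [11]; damping of this kind is applied to least fixed points of approximately known operators in [12]. One of our reductions adapts the forbidden-pairs construction of [13]. To our knowledge, the one-bit optimality theorem, the hardness of the optimistic interval, and the dichotomy are new.

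## 2. Bounded-parameter Markov decision processes

A BMDP $\mathcal M=\langle Q,A,\hat F,R\rangle$ has finite sets $Q$ of states and $A$ of actions, rewards $R(p)$, and transition intervals $[\underline F_{p,q}(\alpha),\overline F_{p,q}(\alpha)]$. Let $\mathcal F(p,\alpha)$ be the non-empty polytope of distributions on $Q$ that respect these intervals. An exact model $M\in\mathcal M$ selects one member of each polytope.

A transition is *optional* if $\underline F_{p,q}(\alpha)=0<\overline F_{p,q}(\alpha)$. Let $O(p,\alpha)$ be the set of such successors $q$, and put

$$d=\max_{p,\alpha}|O(p,\alpha)| .$$

If $d=0$, all exact models have the same transition graph.

Let $\Pi$ be the set of stationary policies $Q\to A$. A general policy may randomize and use the history. Its interval $[\underline V_\pi(p),\overline V_\pi(p)]$ consists of the infimum and supremum of its expected total reward from $p$. Here nature selects a member of $\mathcal F$ at each step, knowing the history and the current action. For $\pi\in\Pi$, Lemma 1 shows that both bounds are attained by exact models, so this is the interval of [2].

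The order $\le_{\rm opt}$ compares upper bounds first, and $\le_{\rm pes}$ compares lower bounds first. Following [2], $[\underline V_{\rm opt}(p),\overline V(p)]$ denotes the $\le_{\rm opt}$-greatest interval at $p$ over $\pi\in\Pi$.

## 3. Interval expected total reward

We work throughout with the non-negative models of [2].

**Assumption 1.** $R\ge0$, and every $\pi\in\Pi$ has finite expected total reward in every $M\in\mathcal M$.

All our equations have a common form. A *system* consists of a finite state set $S$, rewards $r\ge0$, and a finite non-empty set $C(s)$ of choices at each state. Each choice $c$ has a non-empty polytope $\mathcal F(c)$ of distributions on $S$. We require that, whenever a choice and one of its distributions are fixed at each state, all recurrent states of the resulting chain have reward zero. Define

$$Tx(s)=r(s)+\max_{c\in C(s)}\ \min_{f\in\mathcal F(c)}f\cdot x .$$

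For a selection $\sigma$ of one choice per state, $T_\sigma$ is the operator with those choices fixed.

**Lemma 1.** *In every system, $T$ has a least non-negative fixed point $v$. There is a selection $\sigma$, called optimal, such that*

(a) *$T_\sigma v=v$, and $\sigma$ earns at least $v$ against every behavior of nature;*

(b) *$v=\sum_{j\ge0}P^jr$ for a matrix $P$ whose row at each $s$ is a vertex of $\mathcal F(\sigma(s))$.*

*Moreover,* (c) *every sequence with $x^k=\frac{k}{k+1}Tx^{k-1}$ for all large $k$ satisfies $\|x^k-v\|_\infty=O(1/k)$.*

By Assumption 1, the lemma applies to both

$$\overline Tx(p)=R(p)+\max_\alpha\max_{f\in\mathcal F(p,\alpha)}f\cdot x,\qquad
\underline Tx(p)=R(p)+\max_\alpha\min_{f\in\mathcal F(p,\alpha)}f\cdot x .$$

For $\overline T$, a choice is an action together with a vertex, and its polytope is that single vertex. The least fixed point of $\overline T$ is $\overline V$. By induction on the horizon, no general policy exceeds it. Likewise, the least fixed point $G$ of $\underline T$ is the largest lower bound of any policy.

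The idea behind the next equation is that a policy need only pursue $\overline V$ while the observed transitions remain possible in one best model. After any other transition it may secure $G$ instead. For a vector $y$ and $\varepsilon\ge0$, let $C_{y,\varepsilon}(p)$ consist of the pairs $(\alpha,X)$, with $X\subseteq O(p,\alpha)$, such that some $f\in\mathcal F(p,\alpha)$ satisfies

$$f(X)=0,\qquad R(p)+f\cdot y\ge\overline Ty(p)-\varepsilon . \tag{1}$$

This set always contains a pair with $X=\emptyset$. Write $x\oplus_Xg$ for the vector equal to $g$ on $X$ and to $x$ elsewhere. Let $H$ be the least non-negative solution of

$$H(p)=R(p)+\max_{(\alpha,X)\in C_{\overline V,0}(p)}\ \min_{f\in\mathcal F(p,\alpha)}f\cdot(H\oplus_XG). \tag{2}$$

Let $W$ be the least non-negative solution when only $X=\emptyset$ is allowed. The latter equation is the lower optimality equation of [2].

**Theorem 2.** *The functions $H$ and $W$ exist, and the following hold.*

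(a) *A deterministic policy with one bit of memory has interval $[H(p),\overline V(p)]$ from every state $p$. This interval is $\le_{\rm opt}$-greatest among all policies. Its upper bound is attained in one exact model.*

(b) *Some $\pi\in\Pi$ has interval $[W(p),\overline V(p)]$ from every $p$. Every $\pi\in\Pi$ with $\overline V_\pi=\overline V$ at all states has $\underline V_\pi\le W$.*

(c) *$W\le\underline V_{\rm opt}\le H$, with equality throughout if $d=0$.*

## 4. Maximum probability reachability problem

As in [2], we express reachability by giving reward 1 to the target states and sending them to an absorbing sink. All other rewards are zero, so Assumption 1 holds. A *lottery* $[a,b]$ is a state that moves to the target with probability in $[a,b]$ and to the sink with probability in $[1-b,1-a]$. In examples, unlisted transitions have probability zero and unlisted actions duplicate listed ones.

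Interval value iteration starts from zero. At each step, it updates the lower bound using only the actions that maximize the current upper estimate. It fails for two separate reasons.

**Example 1.** At $s$, one action leads to the lottery $[\frac14,\frac34]$ and another to a state $t$. State $t$ loops with probability $\frac12$, reaches the target with probability in $[\frac14,\frac38]$, and reaches the sink with probability in $[\frac18,\frac14]$. Its interval $[\frac12,\frac34]$ is therefore the optimum at $s$. But the $k$th upper iterate at $t$ is $\frac34(1-2^{1-k})<\frac34$. Hence the iterate at $s$ is $[\frac14,\frac34]$ for every $k\ge3$.

Here $d=0$ and every policy terminates almost surely, so this contradicts Theorems 4 and 6 of [2]. Their argument applies to a fixed action selection function, but the selections along the iteration need not approach the selection at the limit.

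**Example 2.** State $s$ moves to the target and to $t$, each with interval $[0,1]$. At $t$ the policy chooses between the lotteries $[\frac14,\frac34]$ and $[\frac12,\frac12]$. The first is optimal from $t$. From $s$ both give upper bound 1, so the second is optimal. Thus $W(s)=\frac14<\frac12=\underline V_{\rm opt}(s)$, and no stationary policy is optimal at both states.

Equation (2) deals with the second failure. To deal with the first, we accept approximate ties and damp earlier errors. With $\gamma_k=k/(k+1)$, define

$$\begin{aligned}
y^k&=\gamma_k\overline Ty^{k-1},\qquad g^k=\gamma_k\underline Tg^{k-1},\\
x^k(p)&=\gamma_k\Big(R(p)+\max_{(\alpha,X)\in C_{y^{k-1},\,1/\sqrt k}(p)}\ \min_{f\in\mathcal F(p,\alpha)}f\cdot(x^{k-1}\oplus_Xg^{k-1})\Big).
\end{aligned}\tag{3}$$

**Theorem 3.** *For all initial vectors, $[x^k,y^k]$ converges to $[H,\overline V]$ with error $O(1/k)$. If only $X=\emptyset$ is allowed in* (3), *it converges to $[W,\overline V]$ with error $O(1/k)$.*

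No preprocessing of end components or tuning to the model is required. The constant in the error bound may be exponential in the input length, so polynomial time needs a separate argument.

## 5. Computational complexity

The data are now rational, with total binary length $\ell$. We use the following result, [5, Theorem 8], in the form stated in [6, Theorem 10].

> Let $\phi:[-1,1]^N\to[-1,1]^N$ have Lipschitz constant at most $1-2^{-b}$ in the maximum norm. Given an oracle that evaluates $\phi$ at dyadic points to any requested precision, a deterministic algorithm finds a dyadic point within $2^{-k}$ of its fixed point. Apart from the oracle's cost, it uses a number of bit operations polynomial in $N+b+k$, including all query and answer bits.

**Theorem 4.** *The following can be computed exactly and deterministically:*

(a) *$[W,\overline V]$ and a policy as in Theorem* 2(b), *in time* ${\rm poly}(\ell)$;

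(b) *$[H,\overline V]$ and a policy as in Theorem* 2(a), *in time* $2^d\,{\rm poly}(\ell)$;

(c) *if $d=0$, for each of $\le_{\rm opt}$ and $\le_{\rm pes}$, a policy optimal in $\Pi$ at every state, with its intervals, in time* ${\rm poly}(\ell)$.

Unless P = NP, the condition in (c) cannot be dropped and the factor $2^d$ in (b) cannot be made polynomial.

**Theorem 5.** (a) *Deciding whether $\underline V_{\rm opt}(s)\ge\theta$ is NP-complete, and approximating $\underline V_{\rm opt}(s)$ within any constant factor is NP-hard. This holds for reachability models with two actions, no cycles except the sink's loop, and one optional transition in total.*

(b) *If $d$ is unrestricted, computing $H(s)$ is NP-hard.*

We finally consider other ways of comparing intervals. A *preference* is a total preorder $\preceq$ on the rational subintervals of $[0,1]$, decidable in polynomial time, such that $[l,u]\preceq[l',u']$ whenever $l\le l'$ and $u\le u'$. For a fixed preference, ${\rm Best}(\preceq)$ is the following problem: given a reachability model and a state $s$, find $\pi\in\Pi$ whose interval at $s$ is $\preceq$-greatest.

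**Theorem 6.** *Let $\preceq$ be any preference.*

(a) ${\rm Best}(\preceq)$ *is NP-hard, already for $d\le3$, if some interval $[l,u]$ is strictly preferred to both $[0,u]$ and $[l,l]$. Otherwise it is solvable in polynomial time on all models.*

(b) *On models with $d=0$,* ${\rm Best}(\preceq)$ *is NP-hard if there are rationals*

$$0<l_1<l_2<l_3\le u_3<u_2<u_1<1$$

*such that $[l_2,u_2]$ is strictly preferred to both $[l_1,u_1]$ and $[l_3,u_3]$. Otherwise it is solvable in polynomial time on these models.*

In particular, every preference that is strictly increasing in both bounds is NP-hard on general models. For $d=0$ the two lexicographic orders become polynomial, while maximizing $\lambda l+(1-\lambda)u$ remains NP-hard for every rational $0<\lambda<1$.

## 6. Conclusions

Optional transitions govern the difficulty of optimizing reachability intervals. Without them, the problem of [2] is polynomial. A single one makes it NP-hard, and one bit of memory restores tractability when $d=O(\log\ell)$. Our exact algorithms inherit the large exponent of [5] and are not strongly polynomial. We leave open the pessimistic optimum over general policies when $d>0$, and optimality among general policies when nature must commit to one exact model.

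## Appendix A. Proofs

**Proof of Lemma 1.** The operator $T$ is monotone and commutes with adding a constant. Call $P$ a *vertex matrix* if each row is a vertex of the polytope of some choice at that state. There are finitely many. Recurrent states have reward zero, so $\sum_j(j+1)P^jr$ is finite for each of them.

For $0<\gamma<1$, the contraction $\gamma T$ has a fixed point $v_\gamma$. Maximizing choices $\sigma$ and minimizing vertices $P$ at $v_\gamma$ give

$$v_\gamma=\gamma T_\sigma v_\gamma=\sum_j\gamma^{j+1}P^jr.$$

One pair $(\sigma,P)$ occurs along a sequence $\gamma\uparrow1$. Along it, $v_\gamma\to v:=\sum_jP^jr$, and $Tv=T_\sigma v=v$.

If $y\ge0$ and $Ty\le y$, then $\gamma Ty\le y$. Hence $v_\gamma\le y$ and $v\le y$, so $v$ is least. For each $\gamma$ in the sequence, $\sigma$ earns discounted reward at least $v_\gamma$ against every behavior of nature. Its undiscounted reward is no smaller. This proves (a) and (b).

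For (c), form a second system with reward $v$, whose choices at $s$ are the individual vertices of $\mathcal F(\sigma(s))$. On any of its recurrent classes $r=0$, so $v=0$ there by (a). It is therefore a system, and has a fixed point $h\ge0$:

$$h(s)=v(s)+\max_{f\in\mathcal F(\sigma(s))}f\cdot h .$$

Consequently $T(v-h/k)\ge T_\sigma v-(h-v)/k=\frac{k+1}{k}v-h/k$. For any constant $c\ge0$ it follows that

$$v-\frac{h+c}{k}\le x^{k-1}\le v+\frac ck
\quad\Longrightarrow\quad
v-\frac{h+c}{k+1}\le x^k\le v+\frac c{k+1}.$$

Choose $c$ so that the premise holds at an index from which the recursion applies, and use induction. □

**Proof of Theorem 2.** Define a system on $Q\times\{0,1\}$ with rewards $R$, and call the second component the *mode*. At $(p,0)$ the choices are the actions, and the mode stays 0. At $(p,1)$ the choices are the pairs $(\alpha,X)\in C_{\overline V,0}(p)$. The successor $q$ is drawn from a member of $\mathcal F(p,\alpha)$, and its mode is 0 exactly when $q\in X$.

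A recurrent class lies in one mode, so it has reward zero by Assumption 1. Lemma 1 applies. Mode 0 is a closed subsystem, and the least fixed point $v$ equals $G$ in mode 0 and $H$ in mode 1.

*Attainment.* Let $\sigma$ be an optimal selection. Let $\pi^+\in\Pi$ and $M^+\in\mathcal M$ attain $\overline V$ at all states, as provided by Lemma 1 for $\overline T$. Obtain $\sigma'$ from $\sigma$ by choosing $(\pi^+(p),\emptyset)$ at each $(p,1)$ with $H(p)=0$.

The selection $\sigma'$ still earns at least $v$. Indeed, on $\{v=0\}$ the reward is zero, and nature can keep the play in that set whatever is chosen. So $\sigma$ must earn at least $v$ before its first visit to that set, and until then $\sigma'$ agrees with it.

For each $p$, choose a distribution $f_p$ witnessing (1) for $\sigma'(p,1)$. If $H(p)=0$, use the row of $(\pi^+,M^+)$. These rows form a matrix $P$ with $\overline V=R+P\overline V$, and they extend to an exact model in which $\sigma'$ never leaves mode 1.

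Let $Z$ be a recurrent class of $P$. Then $R=0$ on $Z$. Since $\sigma'$ earns at least $H$, also $H=0$ on $Z$. Thus $P$ agrees on $Z$ with $(\pi^+,M^+)$, which gives $\overline V=0$ on $Z$. Therefore $P^k\overline V\to0$ and $\overline V=\sum_jP^jR$. Started in mode 1, $\sigma'$ has upper bound $\overline V$ and lower bound at least $H$.

*Optimality.* Let $\pi$ be any policy with $\overline V_\pi(p)=\overline V(p)$. Write $\pi^{\alpha,q}$ for its continuation after action $\alpha$ and successor $q$. Nature can choose its continuations independently, so

$$\overline V_\pi(p)=R(p)+\sum_\alpha\pi(\alpha\mid p)\max_{f\in\mathcal F(p,\alpha)}\sum_qf(q)\,\overline V_{\pi^{\alpha,q}}(q).$$

Each continuation value is at most $\overline V(q)$, and $\overline T\,\overline V=\overline V$. Hence, for every $\alpha$ played with positive probability, a maximizer $f$ satisfies $R(p)+f\cdot\overline V=\overline V(p)$. Moreover, $\overline V_{\pi^{\alpha,q}}(q)=\overline V(q)$ whenever $f(q)>0$.

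Put $X=\{q\in O(p,\alpha):f(q)=0\}$. Then $(\alpha,X)\in C_{\overline V,0}(p)$. Every possible successor outside $X$ has $f(q)>0$, so the argument can be repeated there. Give those histories mode 1. Give the histories entering $X$, and all their extensions, mode 0.

Let nature minimize the expectation of $H\oplus_XG$ in mode 1 and that of $G$ in mode 0. The accumulated reward plus $v$ at the current state and mode is then a non-negative supermartingale. Thus $\underline V_\pi(p)\le H(p)$, which proves (a).

For (b), repeat the attainment argument with only $X=\emptyset$. The mode never changes, so the policy is stationary. Conversely, suppose $\pi\in\Pi$ has $\overline V_\pi=\overline V$. Its evaluation equation gives $(\pi(p),\emptyset)\in C_{\overline V,0}(p)$ for every $p$. By minimizing the expectation of $W$, nature holds it to at most $W$.

The inequalities in (c) follow from (a) and (b). If $d=0$, the equations for $W$ and $H$ coincide. □

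**Proof of Theorem 3.** Lemma 1(c) gives $\|y^k-\overline V\|_\infty=O(1/k)$. Consider $(p,\alpha,X)$ for which some $f\in\mathcal F(p,\alpha)$ has $f(X)=0$. Its deficiency

$$e(y)=\overline Ty(p)-R(p)-\max\{f\cdot y: f\in\mathcal F(p,\alpha),\ f(X)=0\}$$

is non-negative and 2-Lipschitz. If $e(\overline V)=0$, then $e(y^{k-1})=O(1/k)$, which is eventually below $1/\sqrt k$. If $e(\overline V)>0$, then $e(y^{k-1})$ is eventually above $1/\sqrt k$.

There are finitely many triples, so eventually $C_{y^{k-1},1/\sqrt k}=C_{\overline V,0}$. From then on, $(g^k,x^k)$ follows the recursion of Lemma 1(c) for the two-mode system. The same argument applies with only $X=\emptyset$. □

**Proof of Theorem 4.** We first solve an arbitrary system with $N$ states. Suppose its rewards and vertex probabilities are multiples of $1/D$, and that we can evaluate $T$ together with maximizing choices. Put

$$\Delta=(2D)^N,\qquad K=(N\Delta)^2\max(1,\|r\|_\infty).$$

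Let $P_0$ be the transient block of a vertex matrix $P$. The integer matrix $D(I-P_0)$ is nonsingular, and its rows have $\ell_1$-norm at most $2D$. By Cramer's rule, the entries of $\sum_jP^jr$ have denominators at most $\Delta$, and $\|(I-P_0)^{-1}\|_\infty\le N\Delta$. Hence $\sum_j(j+1)P^jr\le K$. By Lemma 1(b), the denominator bound holds for $v$ and for the least fixed point $v^\tau$ of every $T_\tau$.

Let $\sigma$ be optimal. The fixed point of $\gamma T_\sigma$ is at most $v_\gamma$, and equals $\sum_j\gamma^{j+1}P^jr$ for a vertex matrix $P$ compatible with $\sigma$. Lemma 1(a) gives $\sum_jP^jr\ge v$. Since $1-\gamma^{j+1}\le(j+1)(1-\gamma)$,

$$0\le v-v_\gamma\le K(1-\gamma).$$

Choose the least integer $b$ with $2^{-b}\le1/(8K\Delta^2)$. Put $\gamma=1-2^{-b}$ and $\eta=(1-\gamma)/(8\Delta^2)$. Apply the quoted theorem to $z\mapsto\gamma T(Kz)/K$, clipped to $[-1,1]^N$. Its fixed point is $v_\gamma/K$, so we obtain $x$ with $\|x-v_\gamma\|_\infty\le\eta$. Then $\|x-v\|_\infty\le1/(4\Delta^2)$, and continued fractions recover $v$.

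Let $\tau$ be a maximizing selection at $x$. Since $\gamma T_\tau x\ge x-2\eta$, the fixed point of $\gamma T_\tau$ is at least $x-2\eta/(1-\gamma)$. Therefore

$$v\ge v^\tau\ge v-\frac1{2\Delta^2}.$$

Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$. So $v^\tau=v$, and $\tau$ is optimal. The number of evaluations of $T$ and the remaining work are polynomial in $N$ and $\log K$.

For a BMDP, let $D$ be the product of the input denominators. At a vertex of $\mathcal F(p,\alpha)$, all but at most one coordinate lie at a bound, so all coordinates are multiples of $1/D$. A linear function is optimized over $\mathcal F(p,\alpha)$ by sorting its coefficients and filling greedily [1]. Setting the upper bounds on $X$ to zero tests (1) in the same way.

We can thus compute $\overline V$, $\pi^+$ and $G$, and list the at most $2^d|A|$ pairs in each $C_{\overline V,0}(p)$. Solving the two-mode system and modifying its selection as in the proof of Theorem 2 gives (b). Listing only pairs with $X=\emptyset$ gives (a). By Theorem 2(c), this also gives the optimistic part of (c).

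For the pessimistic part, let $d=0$, and let $A_0(p)$ be the set of actions attaining $\underline TG(p)$. Solve the system for $\overline T$ restricted to these actions. This yields a value $Y$, attained by a policy $\pi_1$ and a model $M_1$. An optimal selection for $\underline T$ uses only $A_0$, so $Y\ge G$.

Let $P$ be the matrix of $\pi_1$ in any exact model. Its recurrent classes are those of $(\pi_1,M_1)$, so $Y$, and hence $G$, vanishes on them. Iterating $G\le R+PG$ gives $G\le\sum_jP^jR$. Thus $\pi_1$ has interval $[G,Y]$.

Conversely, suppose $\pi\in\Pi$ has $\underline V_\pi(p)=G(p)$. If $f$ minimizes $f\cdot G$ over $\mathcal F(p,\pi(p))$, then

$$G(p)=\underline V_\pi(p)\le R(p)+f\cdot\underline V_\pi\le R(p)+f\cdot G\le G(p).$$

So $\pi(p)\in A_0(p)$, and $\underline V_\pi=G$ on the support of $f$, which contains every possible successor. By induction, $\pi$ uses $A_0$ at every state reachable from $p$. Hence $\overline V_\pi(p)\le Y(p)$. □

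**Proof of Theorem 5.** (a) For membership in NP, guess $\pi\in\Pi$. Compute its interval by applying Theorem 4(a) to the one-action model, and compare the bounds with $\theta$ and $\overline V(s)$.

For hardness, take a graph with $n$ vertices and at least one edge, and put $\varepsilon=1/(8n)$. Build the following model.

- Each vertex is a state that chooses between the lotteries $[\varepsilon,\frac34]$ (*bold*) and $[\frac12,\frac12]$ (*safe*).
- Each edge is a state that chooses one of its endpoints.
- State $s_V$ moves to a uniformly random vertex.
- State $s_E$ moves to the target with probability $\frac12$, and otherwise to a uniformly random edge.
- State $s$ moves to $s_E$ with interval $[\varepsilon,1]$ and to $s_V$ with interval $[0,1-\varepsilon]$.

Only the transition from $s$ to $s_V$ is optional.

Every $\pi\in\Pi$ has $\overline V_\pi(s_V)\le\frac34\le\overline V_\pi(s_E)$, so $\overline V_\pi(s)=\overline V_\pi(s_E)$. This attains its maximum $\frac78$ exactly when every edge chooses a bold vertex. The possible sets of safe vertices are then precisely the independent sets.

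Similarly, $\underline V_\pi(s_V)\le\frac12\le\underline V_\pi(s_E)$. With $k$ safe vertices,

$$\underline V_\pi(s)=\varepsilon\,\underline V_\pi(s_E)+(1-\varepsilon)\frac{k/2+(n-k)\varepsilon}{n}\in\Big[\frac k{2n},\frac k{2n}+2\varepsilon\Big].$$

If $a$ is the independence number, it follows that $a\le2n\underline V_{\rm opt}(s)\le a+\frac12$. Computing $a$ is NP-hard, and so is approximating it within any constant factor [14].

(b) Take a Partition instance $c_1,\dots,c_n>0$, scaled to have sum 1. State $s$ moves to the target with interval $[0,\frac12]$ and to $q_i$ with interval $[0,c_i]$. Each $q_i$ chooses between the lotteries $[0,\frac12]$ and $[\frac14,\frac14]$. Thus $\overline V(q_i)=\frac12$, $H(q_i)=0$ and $G(q_i)=\frac14$.

A best distribution at $s$ puts mass $\frac12$ on the target and $\frac12$ on the states $q_i$. The sets $X$ allowed in (2) are therefore the subsets of $\{q_1,\dots,q_n\}$ with weight $c(X)\le\frac12$. For such a set, the minimum in (2) is $c(X)/4$. Hence $H(s)=\frac18$ exactly when a partition exists. □

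**Proof of Theorem 6.** *Polynomial cases.* Suppose the condition in (a) fails. Compute stationary policies $\pi^+$ and $\pi^-$ attaining $\overline V$ and $G$, respectively, and their intervals. Every achievable interval satisfies

$$[l,u]\preceq[0,u]\preceq[0,\overline V(s)]
\quad\text{or}\quad
[l,u]\preceq[l,l]\preceq[G(s),G(s)].$$

So the better of $\pi^+$ and $\pi^-$ is optimal.

Suppose $d=0$ and the condition in (b) fails. Compute the optimistic optimum $[l_1,u_1]$ and the pessimistic optimum $[l_3,u_3]$ by Theorem 4(c). Any achievable $[l,u]$ has $u\le u_1$ and $l\le l_3$. If $l\le l_1$ or $u\le u_3$, one of the two optima dominates it in both bounds.

Otherwise, lexicographic optimality gives $l_1<l<l_3\le u_3<u<u_1$. Whether a stationary policy reaches the target with probability 0, or with probability 1, depends only on the transition graph. Hence $l_1<u_1$ implies $0<l_1$ and $u_1<1$. By hypothesis, $[l,u]$ is not strictly preferred to both optima. So the better of the two is optimal.

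*Hard cases.* Satisfiability is NP-complete for formulas with at most three literals per clause and at most two occurrences of each literal [15]. Take such a formula with $m$ clauses, rationals $0\le l\le u\le1$, and $0\le\delta\le\frac14$. Build a model with initial state $h_1$ as follows.

- For $j\le m$, state $h_j$ chooses one literal occurrence of clause $j$. Each occurrence is a state.
- State $h_{m+1}$ is the lottery $[l,u]$.
- At an occurrence in clause $j$, action *leave* leads to the lottery $[l,l]$.
- At the same occurrence, action *go* leads to the sink with probability $\delta$. Its other successors are $h_{j+1}$ and the occurrences of the complementary literal in earlier clauses, each with interval $[\delta^2,1]$.

Action *go* has at most three successors besides the sink. Nature can give any one of them probability at least $1-2\delta$, by giving each of the others $\delta^2$.

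Call $\pi\in\Pi$ *consistent* if all $m$ chosen occurrences play *go* and no two are complementary. A consistent policy yields a satisfying assignment. We need three estimates at $h_1$.

1. Suppose the formula is satisfiable. Choose a true literal in each clause, play *go* there, and play *leave* elsewhere. Backward moves reach only unchosen occurrences, so every play uses *go* at most $m$ times. The lower bound is at least $(1-2m\delta)l$. By directing the play forward, nature makes the upper bound at least $(1-2m\delta)u$.

2. Suppose the chosen occurrence of some clause $j$ plays *leave*. The other occurrences of that clause can be entered only from later clauses, so $h_{j+1}$ is unreachable. Both bounds are at most $l$.

3. Suppose all chosen occurrences play *go*, and two are complementary. Let nature direct the play forward, except that it returns from the later of these two to the earlier. Each *go* enters the sink with probability $\delta$, and leaves this route in another way with probability at most $2\delta^2$. So the lower bound is at most $2\delta$. This includes $\delta=0$, when the play cycles forever. The upper bound is at most $u$.

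For (a), use the interval $[l,u]$ of the hypothesis and $\delta=0$, so that $d\le3$. The policy in estimate 1 is at least as good as $[l,u]$. Every inconsistent policy is at most as good as $[l,l]$ or $[0,u]$.

For (b), use $l=l_3$, $u=u_1$, and a positive rational $\delta\le\frac14$ of length $O(\log m)$ such that

$$2\delta\le l_1,\qquad 1-2m\delta\ge\max(l_2/l_3,\ u_2/u_1).$$

Now $d=0$. The policy in estimate 1 is at least as good as $[l_2,u_2]$. Every inconsistent policy is at most as good as $[l_3,u_3]$ or $[l_1,u_1]$.

In both cases, a $\preceq$-greatest policy is consistent if and only if the formula is satisfiable. □
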